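# A short entropy proof of the minimax detection lower boundary for Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu and Guo (2024) proved that sparse and weak entries in a sub-block of a Gaussian precision matrix are undetectable when their standardized strength lies below the Ingster–Donoho–Jin boundary. Their proof bounds the second moment of a likelihood ratio by counting the paths and cycles formed by two random matchings. We give a short, self-contained proof based on the chain rule for the Kullback–Leibler divergence, Jensen's inequality and one Gaussian integral. For fixed, compatible constants in the parameter class, it requires only that the block size $p_1$ diverges with $\log p_1=o(n)$, where $n$ is the sample size. It covers every sparsity exponent $\beta\in(1/2,1)$, including a range that was left open. Only the lower bound is treated.

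**Keywords:** detection boundary, Kullback–Leibler divergence, minimax, precision matrix, random matching, soft covering

## 1 Introduction

The precision matrix of a Gaussian vector encodes its conditional dependence graph: two variables are joined exactly when the corresponding entry is nonzero. In high dimensions, the graph can be estimated by nodewise regression (Meinshausen & Bühlmann, 2006), and individual entries can be tested (Liu, 2013; Ren et al., 2015). A more basic question is whether a given group of variables contains any edge at all. This question is hardest when the edges are both few and weak.

For independent normal means, the exact boundary between detectable and undetectable sparse signals is due to Ingster (1997) and Donoho and Jin (2004). Cai and Wu (2014) treated general sparse mixtures of independent observations through the Hellinger distance. For precision matrices, Xia et al. (2015) identified the order $\{\log(p)/n\}^{1/2}$ of detectable entries in dimension $p$. Chen et al. (2023) showed that the boundary for means is a detection lower boundary for covariance matrices. Qiu and Guo (2024, Theorem 1) obtained the corresponding result for precision matrices, under polynomial growth of the dimension and a restriction on the sparsity exponent. They also constructed a thresholding test that attains the boundary in certain regimes.

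The lower bound of Qiu and Guo places the signals on a random matching. The second moment of the likelihood ratio then involves two independent matchings, and the paths and cycles of their union have to be counted. Cycle decompositions arise for the same reason in the detection of correlated databases (Elimelech & Huleihel, 2023).

This article proves their Theorem 1 without counting, truncation or tail approximations. We keep the idea of a matching prior, but generate the matching one vertex at a time and leave every marginal variance unchanged. The Kullback–Leibler divergence from the null is then bounded by a sum of identical terms, each controlled by a single moment of the likelihood ratio of *one pair* of variables. The argument applies to all $\beta\in(1/2,1)$ when $p_1\to\infty$ and $\log p_1=o(n)$, with the constants of the class as in (3.3) below.

Two devices are borrowed. Bubeck and Ganguly (2018, Section 2) used the chain rule, followed by convexity to reveal latent variables, in their study of Wishart matrices. The bound for each term is the soft covering argument of information theory: the Jensen step appears in Hou and Kramer (2013, equations (9) and (35)), and the use of fractional moments follows Hayashi (2006, 2011). Our contribution is a prior to which these devices apply directly, and the observation that they yield the exact boundary. Both steps are proved here in full.

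Section 2 states the hypotheses, and Section 3 the theorem. Section 4 constructs the prior, and Section 5 bounds its divergence from the null. Section 6 contains a discussion. All proofs are in the Appendix.

## 2 Hypotheses

We observe $n$ independent vectors $\mathbf X_1,\ldots,\mathbf X_n$ from $N(\boldsymbol\mu,\boldsymbol\Sigma)$ in $\mathbb R^p$. Write $\boldsymbol\Sigma=(\sigma_{jk})$ and $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}=(\omega_{jk})$. For a set $\mathcal A_1$ of $p_1$ variables, the problem is to test

$$
H_0:\ \omega_{jk}=0\ \text{ for all distinct } j,k\in\mathcal A_1
\qquad\text{against}\qquad H_a:\ H_0\text{ fails}. \tag{2.1}
$$

The number of entries under test is $q=p_1(p_1-1)/2$. We label the variables so that $\mathcal A_1=\{1,\ldots,p_1\}$. The lower bound holds even if $\boldsymbol\mu$ is known, so we take $\boldsymbol\mu=\mathbf 0$. For $\alpha\in(0,1)$, let $\mathcal W_\alpha$ be the set of level $\alpha$ tests of (2.1), with $W=1$ denoting rejection.

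## 3 Minimax detection boundary

Let $\boldsymbol\Omega_{\mathcal A_1}$ be the sub-matrix of $\boldsymbol\Omega$ indexed by $\mathcal A_1$, and let $m_a$ be its number of nonzero entries above the diagonal. Let $s$ and $t_{\mathcal A_1}$ be the largest numbers of nonzero entries in a row of $\boldsymbol\Omega$ and of $\boldsymbol\Omega_{\mathcal A_1}$, respectively. Fix $r_0,\tau,C>0$ and $\nu\in[0,1/2)$. The class of alternatives in Qiu and Guo (2024) is

$$
\begin{aligned}
\mathcal U(\beta,r_0,\tau)=\Big\{\boldsymbol\Omega:\ & m_a\ge\lfloor q^{1-\beta}\rfloor,\\
&\omega_{jk}^2\ge 2r_0\log(q)/n\ \text{ for each nonzero off-diagonal entry of }\boldsymbol\Omega_{\mathcal A_1},\\
&\max_{j\in\mathcal A_1}\omega_{jj}\le\tau,\quad \max_{j\le p}\sigma_{jj}\le C,\quad \lambda_{\min}(\boldsymbol\Sigma)\ge C^{-1},\\
& s\le Cn^\nu,\quad t_{\mathcal A_1}\le C\Big\},
\end{aligned}\tag{3.1}
$$

and the boundary is

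$$
\mathrm{DB}(\beta)=\begin{cases}\beta-1/2, & 1/2<\beta\le3/4,\\ (1-\sqrt{1-\beta})^2, & 3/4<\beta<1.\end{cases}\tag{3.2}
$$

We make explicit a convention on the constants that is implicit in their statement:

$$
C\ge2,\qquad C^{-1}<\tau\le C. \tag{3.3}
$$

This excludes no nonempty class. Every member of (3.1) has a row $j$ of $\boldsymbol\Omega_{\mathcal A_1}$ with a nonzero off-diagonal entry, so $C\ge t_{\mathcal A_1}\ge2$ and $C\tau\ge\sigma_{jj}\omega_{jj}>1$. Also $\omega_{jj}\le1/\lambda_{\min}(\boldsymbol\Sigma)\le C$, so any $\tau>C$ defines the same class as $\tau=C$. Such a $\tau$ has to be read as $C$, since otherwise the standardized strength $r_0\tau^{-2}$ could be made arbitrarily small without changing the testing problem.

**Theorem 1.** *Fix $\beta\in(1/2,1)$ and constants satisfying (3.3). Suppose that $p_1\to\infty$ and $\log p_1=o(n)$. If $r_0\tau^{-2}<\mathrm{DB}(\beta)$, then there is a constant $c>0$ such that*

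$$
\sup_{W\in\mathcal W_\alpha}\ \inf_{\boldsymbol\Omega\in\mathcal U(\beta,r_0,\tau)}\mathbb P_{\boldsymbol\Omega}(W=1)\le\alpha+O(q^{-c}). \tag{3.4}
$$

Theorem 1 of Qiu and Guo (2024) states that, when $r_0\tau^{-2}<\mathrm{DB}(\beta)$, the left side of (3.4) is eventually at most $1-w$ for each $w\in(0,1-\alpha)$. It assumes that, for some $\xi>0$ and $\gamma\in(0,1]$,

$$
n\asymp p^\xi,\qquad p_1\asymp p^\gamma,\qquad \max\{1/2,\,(3-\xi/\gamma)/4\}<\beta<1 .
$$

These assumptions imply ours, so their theorem follows from (3.4). When $\xi<\gamma$, Theorem 1 also gives the lower bound for $1/2<\beta\le(3-\xi/\gamma)/4$, which they left open.

## 4 Sequential matching prior

Choose $\kappa\in(C^{-1},\tau)$ so close to $\tau$ that $r=r_0\kappa^{-2}<\mathrm{DB}(\beta)$. Define $N$, $\delta$ and $a\in(0,1)$ by

$$
N=\lfloor p_1/3\rfloor,\qquad \delta=9q^{-\beta},\qquad 1-a^2=q^{-2r/n}. \tag{4.1}
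$$

Then $N^2\le q$ and $N^2\sim2q/9$. Moreover, $a\to0$ because $\log q=o(n)$, and $N\delta\to0$ because $\beta>1/2$. From now on, $n$ is large enough that $N\delta<1$.

Build a random matching $M$ by visiting the vertices of $J=\{2N+1,\ldots,3N\}$ in increasing order. On reaching $j$, let $F_j$ consist of the $N$ smallest vertices of $\{1,\ldots,2N\}$ that are still unmatched. These exist because fewer than $N$ pairs have been formed. Given the earlier choices, $j$ selects at most one partner: each $k\in F_j$ with probability $\delta$, and none with probability $1-N\delta$.

Let $G=N(\mathbf 0,\mathbf I_n)$, and let $Z_0,Z_1,\ldots,Z_p$ be independent vectors with law $G$, independent of $M$. For $1\le j\le p$, put

$$
Y_j=\begin{cases}aZ_k+\sqrt{1-a^2}\,Z_j, & \text{if } j\in J\text{ and } j\text{ selects } k,\\ Z_j, & \text{otherwise}.\end{cases}\tag{4.2}
$$

The $n\times p$ data matrix is $\kappa^{-1/2}(Y_1,\ldots,Y_p)$. Given $M$, its rows are independent centred Gaussian vectors with covariance

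$$
\boldsymbol\Sigma_M=\kappa^{-1}(\mathbf I_p+a\mathbf A_M),
$$

where $\mathbf A_M$ is the adjacency matrix of $M$. Write $\boldsymbol\Omega_M=\boldsymbol\Sigma_M^{-1}$.

**Lemma 1.** *Under the assumptions of Theorem 1, $\mathbb P\{\boldsymbol\Omega_M\notin\mathcal U(\beta,r_0,\tau)\}=O(q^{\beta-1})$.*

Let $Q$ be the law of $(Y_1,\ldots,Y_p)$, averaged over $M$, and let $P=G^{\otimes p}$. Under $P$ the data have precision matrix $\kappa\mathbf I_p$, which satisfies $H_0$. In view of Lemma 1, it remains to show that $Q$ is close to $P$.

## 5 Divergence analysis

Let $L(x,\cdot)$ be the density of $N(ax,(1-a^2)\mathbf I_n)$ with respect to $G$. Equivalently, $L$ is the density of the pair $(Z_1,\,aZ_1+\sqrt{1-a^2}Z_0)$ with respect to $G\otimes G$. Both members of this pair have law $G$, so

$$
\int L(x,y)\,G(dx)=\int L(x,y)\,G(dy)=1. \tag{5.1}
$$

**Lemma 2.** *For $0<u\le1$ and $a$ as in (4.1), $\ \mathbb E\{L(Z_1,Z_0)^{1+u}\}\le q^{\,ru(1+u)}$.*

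The next lemma reduces the whole matching to this one pair. It takes the place of the enumeration of paths and cycles. Write $D(Q\|P)=\int\log(dQ/dP)\,dQ$.

**Lemma 3.** *For $0<u\le1$ and $N\delta<1$,*

$$
D(Q\|P)\le u^{-1}N^2\delta^{1+u}\,\mathbb E\{L(Z_1,Z_0)^{1+u}\}.
$$

Together with (4.1), the two lemmas give

$$
D(Q\|P)\le 81\,u^{-1}q^{\,1-\beta(1+u)+ru(1+u)},\qquad 0<u\le1. \tag{5.2}
$$

The right side tends to zero when $r<\{\beta(1+u)-1\}/\{u(1+u)\}$. Both branches of (3.2) come from this one inequality: the linear branch from $u=1$, and the curved branch from a value $u<1$.

## 6 Discussion

The wider range of $\beta$ depends on keeping the diagonal of $\boldsymbol\Sigma$ at its null value. Suppose instead that the diagonal of $\boldsymbol\Omega$ is held fixed, so that $\mathbf I_p$ is compared with $\boldsymbol\Omega=\mathbf I_p+a\mathbf A_M$ for a matching with $m\asymp q^{1-\beta}$ pairs. Each matched variable then has variance $1/(1-a^2)$. The mean of $\sum_{i}\sum_{j\in\mathcal A_1}X_{ij}^2$ increases by $2mna^2/(1-a^2)\asymp m\log q$, while its standard deviation is of order $(np_1)^{1/2}$ under both laws. By Chebyshev's inequality, this statistic separates them when $m^2/(np_1)\to\infty$. For $n\asymp p^\xi$ and $p_1\asymp p^\gamma$, that condition is exactly $\beta<(3-\xi/\gamma)/4$. Under (4.2), every column has its null distribution, and this effect is absent.

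We have not reproved the upper bound in Theorem 4 of Qiu and Guo (2024). In the range $1/2<\beta\le(3-\xi/\gamma)/4$, the boundary established there for their test lies above $\mathrm{DB}(\beta)$. We make no claim that $\mathrm{DB}(\beta)$ is attainable over (3.1) in that range.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Up to a permutation, $\boldsymbol\Omega_M$ is block diagonal. It has an entry $\kappa$ for each unmatched vertex and a block

$$
\frac{\kappa}{1-a^2}\begin{pmatrix}1&-a\\-a&1\end{pmatrix}
$$

for each pair of $M$, and all pairs lie in $\mathcal A_1$. Thus $s,t_{\mathcal A_1}\le2\le C$ and $\sigma_{jj}=\kappa^{-1}<C$.

Since $a\to0$ and $\kappa<\tau$, eventually $\lambda_{\max}(\boldsymbol\Omega_M)\le\kappa/(1-a)\le\tau\le C$. This gives both $\omega_{jj}\le\tau$ and $\lambda_{\min}(\boldsymbol\Sigma_M)\ge C^{-1}$. Each nonzero off-diagonal entry satisfies

$$
\omega_{jk}^2\ge\frac{\kappa^2a^2}{1-a^2}=\kappa^2(q^{2r/n}-1)\ge\frac{2r_0\log q}{n}.
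$$

Only the number of signals remains to be checked. Each $j\in J$ finds a partner with probability $N\delta$, whatever the earlier choices. Hence $m_a=|M|$ is binomial with parameters $N$ and $N\delta$. Its mean is $N^2\delta\sim2q^{1-\beta}$, and its variance is at most its mean. Chebyshev's inequality gives $\mathbb P(|M|<q^{1-\beta})=O(q^{\beta-1})$. ∎

### A.2 Proof of Lemma 2

Let $\phi_\lambda$ be the $N(0,\lambda)$ density. For $0<\lambda<2$,

$$
\int\phi_\lambda^{1+u}\phi_1^{-u}=\lambda^{-(1+u)/2}\Big(\frac{1+u}{\lambda}-u\Big)^{-1/2}=\lambda^{-u/2}\{1-u(\lambda-1)\}^{-1/2}.
$$

The orthogonal map $(x,y)\mapsto(x+y,\,x-y)/\sqrt2$ preserves $G\otimes G$. It turns the correlated pair into $2n$ independent centred normal variables, $n$ with variance $1+a$ and $n$ with variance $1-a$. Therefore

$$
\mathbb E\{L(Z_1,Z_0)^{1+u}\}=\{(1-a^2)^u(1-u^2a^2)\}^{-n/2}\le(1-a^2)^{-nu(1+u)/2}=q^{\,ru(1+u)},
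$$

where we used Bernoulli's inequality $(1-a^2)^{u^2}\le1-u^2a^2$. ∎

### A.3 Proof of Lemma 3

Put

$$
L_k=L(Z_k,Z_0),\qquad R=1-N\delta+\delta\sum_{k=1}^N L_k .
$$

We have $R\ge1-N\delta>0$, and $\mathbb ER^2<\infty$ by Lemma 2, so the expectations below are finite.

*Step 1: reduction to one column.* Write $Y_{<j}=(Y_1,\ldots,Y_{j-1})$, which is a function of $M$ and $Z_1,\ldots,Z_{j-1}$. If $j\notin J$, then $Y_j=Z_j$ has conditional law $G$ given $Y_{<j}$.

Now let $j\in J$, and condition on $Y_{<j}$ together with the choices made before $j$. This determines $F_j$ and the vectors $Z_k=Y_k$ for $k\in F_j$. Since $M$ is independent of the $Z$'s, the choice made by $j$ still has the prescribed probabilities, and $Z_j$ is independent of it with law $G$. By (4.2), the conditional density of $Y_j$ with respect to $G$ is

$$
R_j(y)=1-N\delta+\delta\sum_{k\in F_j}L(Z_k,y).
$$

Its density given $Y_{<j}$ alone is therefore $\bar R_j(y)=\mathbb E\{R_j(y)\mid Y_{<j}\}$, and $dQ/dP=\prod_{j\in J}\bar R_j(Y_j)$. Take logarithms and expectations, and apply the conditional Jensen inequality to the convex function $x\log x$:

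$$
D(Q\|P)=\sum_{j\in J}\mathbb E\int\bar R_j\log\bar R_j\,dG\ \le\ \sum_{j\in J}\mathbb E\int R_j\log R_j\,dG=N\,\mathbb E(R\log R). \tag{A.1}
$$

For the last equality, note that $F_j$ has $N$ elements and is a function of $M$. It is thus independent of the $Z$'s, so $(Z_k)_{k\in F_j}$ has law $G^{\otimes N}$.

*Step 2: the bound for one column.* By symmetry,

$$
\mathbb E(R\log R)=(1-N\delta)\,\mathbb E\log R+N\delta\,\mathbb E(L_1\log R).
$$

By (5.1), $\mathbb ER=1$, so $\mathbb E\log R\le0$. Also by (5.1), $\mathbb E(L_k\mid Z_0,Z_1)=1$ for $k\ge2$. Concavity of the logarithm gives

$$
\mathbb E(\log R\mid Z_0,Z_1)\le\log(1-\delta+\delta L_1)\le\log(1+\delta L_1)\le u^{-1}(\delta L_1)^u .
$$

The last inequality holds because $(1+x)^u\le1+x^u\le\exp(x^u)$ for $x\ge0$. Hence

$$
\mathbb E(R\log R)\le u^{-1}N\delta^{1+u}\,\mathbb E(L_1^{1+u}),
$$

and substitution in (A.1) proves the lemma. ∎

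### A.4 Proof of Theorem 1

If $\beta\le3/4$, take $u=1$. If $\beta>3/4$, put $b=\sqrt{1-\beta}<1/2$ and take $u=b/(1-b)\in(0,1)$. In either case

$$
\beta(1+u)-1=u(1+u)\,\mathrm{DB}(\beta),
$$

since both sides equal $2\beta-1$ in the first case and $b$ in the second. By (5.2),

$$
D(Q\|P)\le81u^{-1}q^{-\eta},\qquad \eta=u(1+u)\{\mathrm{DB}(\beta)-r\}>0 .
$$

Pinsker's inequality (Tsybakov, 2009, Lemma 2.5) bounds the total variation distance $\sup_B|Q(B)-P(B)|$ by $\{D(Q\|P)/2\}^{1/2}$. Every $W\in\mathcal W_\alpha$, randomized or not, has $P(W=1)\le\alpha$. Hence $Q(W=1)\le\alpha+O(q^{-\eta/2})$, uniformly in $W$.

Finally, $Q(W=1)$ is the average of $\mathbb P_{\boldsymbol\Omega_M}(W=1)$ over $M$. Lemma 1 therefore gives

$$
\begin{aligned}
\inf_{\boldsymbol\Omega\in\mathcal U(\beta,r_0,\tau)}\mathbb P_{\boldsymbol\Omega}(W=1)&\le Q(W=1)+\mathbb P\{\boldsymbol\Omega_M\notin\mathcal U(\beta,r_0,\tau)\}\\
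&\le\alpha+O(q^{-\eta/2}+q^{\beta-1}).
\end{aligned}
$$

This is (3.4) with $c=\min(\eta/2,\,1-\beta)$. ∎

## References

Bubeck S., & Ganguly S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. *International Mathematics Research Notices*, 2018(2), 588–606. arXiv:1509.03258.

Cai T. T., & Wu Y. (2014). Optimal detection of sparse mixtures against a given null distribution. *IEEE Transactions on Information Theory*, 60(4), 2217–2232.

Chen S. X., Qiu Y., & Zhang S. (2023). Sharp optimality for high-dimensional covariance testing under sparse signals. *The Annals of Statistics*, 51(5), 1921–1945.

Donoho D., & Jin J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *The Annals of Statistics*, 32(3), 962–994.

Elimelech D., & Huleihel W. (2023). Phase transitions in the detection of correlated databases. arXiv:2302.03380.

Hayashi M. (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Transactions on Information Theory*, 52(4), 1562–1575.

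Hayashi M. (2011). Exponential decreasing rate of leaked information in universal random privacy amplification. *IEEE Transactions on Information Theory*, 57(6), 3989–4001.

Hou J., & Kramer G. (2013). Informational divergence approximations to product distributions. arXiv:1302.0215.

Ingster Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6, 47–69.

Liu W. (2013). Gaussian graphical model estimation with false discovery rate control. *The Annals of Statistics*, 41(6), 2948–2978.

Meinshausen N., & Bühlmann P. (2006). High-dimensional graphs and variable selection with the Lasso. *The Annals of Statistics*, 34(3), 1436–1462.

Qiu Y., & Guo B. (2024). Minimax detection boundary and sharp optimal test for Gaussian graphical models. *Journal of the Royal Statistical Society Series B: Statistical Methodology*. https://doi.org/10.1093/jrsssb/qkae029

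Ren Z., Sun T., Zhang C. H., & Zhou H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *The Annals of Statistics*, 43(3), 991–1026.

Tsybakov A. B. (2009). *Introduction to nonparametric estimation*. Springer.

Xia Y., Cai T., & Cai T. T. (2015). Testing differential networks with applications to detecting gene-by-gene interactions. *Biometrika*, 102(2), 247–266.
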